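# Unimodular trees without Bethe fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe prediction for a factor model on graphs converging locally to a unimodular random tree is defined through the fixed points of belief propagation that are measurable functions of the tree. We ask whether such a fixed point must exist, and we answer the question for permissive two-spin models on trees of bounded degree. For the independent set model and $\Delta\ge3$, every unimodular tree with degrees at most $\Delta$ has a measurable fixed point if and only if the fugacity is at most the uniqueness threshold of the $\Delta$-regular tree.

For a general permissive two-spin model, existence fails on some such tree exactly when three conditions hold: the model is anti-ferromagnetic, its external field is not itself a fixed point on every tree, and it has several Gibbs measures on a regular tree of degree at most $\Delta$. The exceptional trees depend on the parameters of the model and are local limits of finite graphs. On them the Bethe prediction is undefined, and the Bethe functional does not attain its supremum.

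## 1. Introduction

Fix a finite set $\mathscr X$ of spins, a symmetric function $\psi:\mathscr X^2\to\mathbb R_{\ge0}$ and a function $\bar\psi:\mathscr X\to\mathbb R_{>0}$. On a finite graph $G=(V,E)$ these specify the *factor model*
$$\nu_G(\underline\sigma)=\frac1{Z_G}\prod_{(xy)\in E}\psi(\sigma_x,\sigma_y)\prod_{x\in V}\bar\psi(\sigma_x).$$
Dembo, Montanari and Sun [9] formulated the *Bethe prediction* for the limit of $|V_n|^{-1}\log Z_{G_n}$ along any uniformly sparse sequence of graphs converging locally to a random tree of law $\mu$. One takes the set $\mathcal H^\star_\mu$ of solutions of the belief propagation equations that are measurable functions of the tree, and maximizes the Bethe functional $\Phi_\mu$ over it. They proved the prediction in several regimes, and later work has extended these, notably for the Potts model [3, 8]. In those results a fixed point is supplied by uniqueness of the Gibbs measure, by monotonicity, or by regularity of the tree.

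Here we ask whether $\mathcal H^\star_\mu$ is always nonempty. There are good reasons to expect so. Brouwer's theorem gives a fixed point on every finite graph, and Tychonoff's theorem gives one on each infinite tree. The equations describe the critical points of a functional which is bounded above. Moreover a message may depend on both sides of its edge, so failure of endogeny [1], which concerns functions of one side, is not an obstruction. We show that $\mathcal H^\star_\mu$ can nevertheless be empty. For the independent set model this first happens at the threshold where approximate counting becomes hard [17, 20].

We know of no earlier treatment of this question. On Galton–Watson trees, Coja-Oghlan, Perkins and Skubch [4] construct measurable fixed points of a weaker kind, whose values are probability distributions on messages. Watanabe [18] studies the geometry of fixed points on finite graphs, and builds examples by cancellation between responses. The nearest nonexistence results come from game theory. Simon [15], Hellman [13], and Simon and Tomkowicz [16] found Bayesian games without measurable equilibria, using payoffs designed so that one player reacts to another in a prescribed way.

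That freedom is absent here. The interaction is given, only the tree may be chosen, and a vertex which listens to a neighbor also acts back on it. In a finite gradient system the back-reaction can be made small by letting weights decrease along the computation [11]. Our obstruction needs information to flow the other way, from rare vertices to common ones, through infinitely many levels. We therefore cancel the back-reaction exactly, by an infinite hierarchy of correctors of finite total density. This cancellation, and its realization arbitrarily close to the uniqueness threshold, are the main steps of the proof.

### 1.1. Unimodular trees and Bethe fixed points

A law $\mu$ on isomorphism classes of rooted trees $(T,o)$ is *unimodular* if
$$\mathbb E_\mu\sum_{y\in\partial o}\phi(T,o,y)=\mathbb E_\mu\sum_{y\in\partial o}\phi(T,y,o)\tag{1.1}$$
for all Borel $\phi\ge0$, where $\partial o$ is the set of neighbors of $o$; see [2, Proposition 2.2]. Let $\mathscr U_\Delta$ be the set of unimodular laws on trees with degrees at most $\Delta$. By a theorem of Elek [10], each $\mu\in\mathscr U_\Delta$ is a local weak limit of finite graphs of bounded degree. It therefore falls within the setting of [9].

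**Definition 1.1.** A *Bethe fixed point* for $\mu$ is a Borel function which assigns a probability measure $h_{x\to y}$ on $\mathscr X$ to each isomorphism class $(T,x\to y)$ of trees with a distinguished directed edge, and satisfies
$$h_{x\to y}(\sigma)\propto\bar\psi(\sigma)\prod_{w\in\partial x\setminus y}\ \sum_{\sigma'}\psi(\sigma,\sigma')h_{w\to x}(\sigma')\tag{1.2}$$
on all directed edges of $\mu$-almost every tree. The set of these functions is $\mathcal H^\star_\mu$.

By unimodularity it is equivalent to impose (1.2) only at the root, as is done in [9].

### 1.2. Application to independent set and Ising

The independent set model with fugacity $\lambda>0$ has $\mathscr X=\{0,1\}$, $\psi(\sigma,\sigma')=1-\sigma\sigma'$ and $\bar\psi(\sigma)=\lambda^\sigma$. Its uniqueness threshold on the $\Delta$-regular tree is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

**Theorem 1.2.** *Let $\Delta\ge3$. For the independent set model, $\mathcal H^\star_\mu\neq\varnothing$ for every $\mu\in\mathscr U_\Delta$ if and only if $\lambda\le\lambda_c(\Delta)$.*

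The Ising model has spins $\pm1$ and interaction $e^{\beta\sigma\sigma'}$.

**Theorem 1.3.** *For the Ising model, some unimodular tree of bounded degree has no Bethe fixed point if and only if $\beta<0$ and the magnetic field is nonzero.*

### 1.3. Results for general two-spin models

From now on $\mathscr X=\{0,1\}$. As in [9] we assume that the specification is *permissive*. After relabeling the spins, this means $\psi_{00},\psi_{01}>0$. Put
$$B=\log\frac{\bar\psi(1)}{\bar\psi(0)},\qquad g(v)=\log\frac{\psi_{01}+\psi_{11}e^v}{\psi_{00}+\psi_{01}e^v}.$$
We call $v_{x\to y}=\log[h_{x\to y}(1)/h_{x\to y}(0)]$ the *cavity field* and $u_{x\to y}=g(v_{x\to y})$ the *message*. Then (1.2) reads
$$v_{x\to y}=B+\sum_{w\in\partial x\setminus y}g(v_{w\to x}).\tag{1.3}$$
The model is *anti-ferromagnetic* if $\det\psi<0$. In that case $u\mapsto g(B+(d-1)u)$ is decreasing and has one fixed point. Let $\alpha_d$ be the absolute value of its derivative there. The $d$-regular tree has several Gibbs measures exactly when $\alpha_d>1$; see [14, Section 2.2].

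**Theorem 1.4.** *Consider a permissive two-spin model and let $\Delta\ge3$. There is $\mu\in\mathscr U_\Delta$ with $\mathcal H^\star_\mu=\varnothing$ if and only if*
$$\det\psi<0,\qquad g(B)\neq0,\qquad\text{and}\qquad\alpha_d>1\ \text{ for some }3\le d\le\Delta.\tag{1.4}$$

This bears on two points left open in [9]. Theorem 1.18 there identifies the Bethe prediction with the supremum of $\Phi_\mu$ over the local polytope, provided the supremum is attained. Remark 2.7 there considers decomposing unimodular Gibbs measures into *unimodular Markov chains*, the Gibbs measures defined by elements of $\mathcal H^\star_\mu$.

**Corollary 1.5.** *Under (1.4) there is $\mu\in\mathscr U_\Delta$ for which $\Phi_\mu$ does not attain its supremum on the local polytope. This $\mu$ carries a unimodular Gibbs measure but no unimodular Markov chain.*

Indeed, a maximizer comes from an element of $\mathcal H^\star_\mu$ by [9, Theorem 1.18(b)]. Subsequential local limits of finite factor models supply a unimodular Gibbs measure by [9, Lemma 2.5].

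**Remark 1.6.** Our tree is tuned to the given specification, and the proof uses its automorphisms. We make no claim about Galton–Watson trees, or about messages that may depend on additional independent labels.

### Outline of the paper

- Section 2 produces a fixed point when (1.4) fails.
- Section 3 assumes (1.4) and constructs a finite graph whose only fixed point is degenerate.
- Section 4 couples copies of this graph to obtain cells, each governed approximately by a scalar equation of our choice.
- Section 5 makes the responses of cells exact, and assembles them into a tree without Bethe fixed points.

## 2. Existence of fixed points

If $\det\psi<0$ and $u=g(v)$, then
$$-g'(v)=\frac{|\det\psi|\,e^v}{(\psi_{01}+\psi_{11}e^v)(\psi_{00}+\psi_{01}e^v)}=\frac{(\psi_{01}-\psi_{00}e^u)(\psi_{01}-\psi_{11}e^{-u})}{|\det\psi|}\in(0,1).\tag{2.1}$$
Also $g\le g(-\infty)<\infty$. For bounded degrees, (1.3) therefore bounds cavity fields from above, and then from below. So there is a compact interval, preserved by the recursion, which contains the cavity fields of every fixed point.

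The last part of the next proof follows the potential method of Li, Lu and Yin [14]. We include it to cover the critical case $\alpha_d=1$.

**Proposition 2.1.** *If (1.4) fails, then $\mathcal H^\star_\mu\ne\varnothing$ for all $\mu\in\mathscr U_\Delta$.*

*Proof.* If $g(B)=0$, take $v\equiv B$. If $\det\psi\ge0$, then $g$ is bounded and nondecreasing. The iterates started from $u\equiv\sup g$ then decrease to a Borel fixed point.

Suppose that $\det\psi<0$ and $\alpha_d\le1$ for all $d\le\Delta$; note that $\alpha_2<1$ always. For $1\le n<\Delta$ let $f=B+ng$, with fixed point $v^*$. We claim that $(f\circ f)'\le1$.

By (2.1), $\log|f'|$ is concave, so $J=\{|f'|>1\}$ is an interval avoiding $v^*$. Suppose $|f'(v_0)f'(v_1)|>1$ with $v_1=f(v_0)$. Then $J$ contains the midpoint $v_{1/2}$ and one of $v_0,v_1$, while $v^*$ lies between $v_0$ and $v_1$.

- If $v_0\in J$, then $v^*$ lies between $v_{1/2}$ and $v_1$. But $|v_1-v^*|\ge|f(v_0)-f(v_{1/2})|>|v_0-v_{1/2}|$.
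- If $v_1\in J$, then $v^*$ is strictly closer to $v_0$ than to $v_1$. But $|f'|\le1$ between $v_0$ and $v^*$, so $|v_1-v^*|\le|v_0-v^*|$.

Both cases are contradictory, which proves the claim. By analyticity, $(f\circ f)'=1$ only at isolated points.

Let $\varphi=|g'|^{1/2}$. By (2.1), $\varphi$ is a concave function of $u$, being the geometric mean of two positive concave functions. If $v=B+\sum_{i\le n}g(v_i)=f(\bar v)$, it follows that
$$\varphi(v)\sum_i\varphi(v_i)\le n\varphi(v)\varphi(\bar v)=\sqrt{(f\circ f)'(\bar v)}\le1.$$
The left side is the $\ell^1$ norm of the gradient of the recursion in the coordinate $\int\varphi$. In this coordinate, let $\omega(D)$ be the largest change of the output when the inputs change by at most $D$ within the invariant interval. By monotonicity we may take the two input vectors to be ordered. Then $\bar v$ is strictly monotone on the segment joining them, so compactness gives $\omega(D)<D$ for $D>0$. As $\omega$ is continuous and nondecreasing, its iterates tend to zero. Hence iteration of (1.3) from a constant converges uniformly to a Borel fixed point. ∎

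## 3. Critical circuits

Assume (1.4) from now on. Decreasing $\Delta$ if necessary, we may suppose $\alpha_\Delta>1$. Write $k=\Delta-1$ and $F(u)=g(B+ku)$. Let $u^*$ be the fixed point of $F$, and let $\kappa=\alpha_\Delta/k$.

### 3.1. Preliminaries

**Lemma 3.1.** *The map $F\circ F$ has exactly three fixed points $u^-<u^*<u^+$. The map $F$ exchanges $u^\pm$, and $|F'(u^+)F'(u^-)|<1$.*

*Proof.* The Schwarzian derivative of $g$ is $-(1-g'^2)/2<0$. Hence $F\circ F$ has negative Schwarzian derivative, and $(F\circ F)'$ has no local minimum. The map $F\circ F$ is bounded and increasing, with derivative $\alpha_\Delta^2>1$ at $u^*$, so it has fixed points on both sides of $u^*$. Between $u^*$ and any other fixed point $u$, its derivative has mean one. The minimum is thus less than one and is attained at $u$. So every fixed point other than $u^*$ is strictly attracting, and there is only one on each side. ∎

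Let $U=(u^-,u^+)$. Then $F$ maps $U$ onto itself, and $F^{-n}(b)\to u^*$ for $b\in U$. Choose $\theta<1$ and $\delta_\pm>0$ such that
$$|F'|\le\theta\,\delta_\mp/\delta_\pm\quad\text{on }[u^\pm-\delta_\pm,\,u^\pm+\delta_\pm].\tag{3.1}$$
Fix $\gamma>0$ with $4\gamma\le\min\delta_\pm$ and $u^-+2\gamma<u^*<u^+-2\gamma$. Put $I=[u^-+\gamma,u^+-\gamma]$.

Part (a) of the next lemma is in the spirit of the field gadgets of [12].

**Lemma 3.2.** (a) *Every $b\in\overline U$ is a limit of messages sent by the roots of finite trees with at most $k$ children per vertex.*

(b) *There is $j_I>0$ such that, for $b,b'\in I$ and $0<j\le j_I$, the matrix*
$$\exp(b\sigma+b'\sigma'-j\sigma\sigma')\tag{3.2}$$
*is proportional to the transfer matrix of a path whose internal vertices each receive $k-1$ prescribed messages from $U$. If $b=b'$, the path can be taken symmetric about its middle edge.*

*Proof.* (a) Take a complete $k$-ary tree of depth $n$ and delete its leaves one at a time. The message from the root moves from $F^{n+1}(0)$ to $F^n(0)$. Each step is exponentially small in $n$, because $|g'|$ is bounded away from one on compact sets. Since $g(B)\ne0$ we have $u^*\ne0$, so the two extreme values approach opposite endpoints of $U$.

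(b) First take a path of odd length $\ell\ge3$ whose side messages all equal $u$. Its transfer matrix is $\psi(D\psi)^{\ell-1}$, where $D=\operatorname{diag}(1,e^{B+(k-1)u})$. This is of the form (3.2), with parameters $(c_\ell(u),c_\ell(u),j_\ell(u))$ and $j_\ell>0$.

By the Perron–Frobenius theorem, $c_\ell$ converges locally uniformly to a continuous function which equals $u^*$ at $u^*$. Also $j_\ell(u)\asymp r(u)^\ell$, where $r(u)\in(0,1)$ is the absolute ratio of the eigenvalues of $D\psi$. The function $r$ is constant on no interval, because $(1-r)^2/r=(\operatorname{tr}D\psi)^2/|\det D\psi|$ is strictly convex in $u$. Choose $u_1,u_2$ near $u^*$ with $r(u_1)<r(u_2)$. The intervals $[j_\ell(u_1),j_\ell(u_2)]$ overlap for consecutive large odd $\ell$. Thus every small $j'>0$ occurs in a triple $(c,c,j')$ with $c$ as near to $u^*$ as we like.

Now let $b\in I$, put $b_i=F^{-i}(b)$, and take $n$ large. Extend one end $x_n$ of the path by vertices $x_{n-1},\dots,x_0$. For $0<i<n$, give $x_i$ the side messages $b_i$. Give $x_n$ the side messages $(kb_n+s-c)/(k-1)$, which lie in $U$ for small $s$. Treat the other end in the same way, with $b'$, $s'$ and the same $n$.

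The resulting matrix depends only on $(s,s',j')$, and at $(0,0,0)$ it has parameters $(b,b',0)$. It arises from $\exp(s\sigma+s'\sigma'-j'\sigma\sigma')$ by left and right multiplication with fixed invertible matrices whose determinants have the same sign. So the map from $(s,s',j')$ to its parameters is a local diffeomorphism which preserves the sign of the last coordinate. When $b=b'$ it also commutes with reflection. Compactness of $I^2$ and of its diagonal completes the proof. ∎

**Definition 3.3.** A *circuit* is a finite graph with a field $B_x$ at each vertex, and with edges of two kinds. A *strong* edge has weight $\psi$. A *weak* edge of strength $j$ has weight $e^{-j\sigma\sigma'}$ and sends messages through
$$g_j(v)=\log\frac{1+e^{v-j}}{1+e^v}\in[-j,0],\qquad |g_j'|\le j.$$
Let $\Delta-n_x$ be the number of strong edges at $x$. The circuit is *realizable* if:

- each $x$ has at most $n_x$ weak edges, and $B_x=B+n_xb_x$ with $b_x\in\overline U$;
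- each weak edge $xy$ has $b_x,b_y\in I$ and strength in $(0,j_I]$.

To *implement* a realizable circuit, replace each weak edge by a path from Lemma 3.2(b). Then supply the side messages and the remaining fields $b_x$ by trees from Lemma 3.2(a). The result is a graph of maximum degree $\Delta$ carrying the original model. Its fixed points restrict to fixed points of the circuit, with fields and strengths perturbed by as little as we wish.

### 3.2. The Bethe Hessian

At a fixed point of a circuit, let $M_x=B_x+\sum_{y\in\partial x}u_{y\to x}$. On an edge $e=xy$ with message function $g_e$ and cavity fields $v,v'$, we have
$$(M_x,M_y)=(v+g_e(v'),\ v'+g_e(v)).$$
Since $|g_e'|<1$, this map is injective and has an analytic inverse on its open image. Hence $M$ determines the messages. The fixed point equations take the form $\mathcal B(M)=(B_x)_x$, where $\mathcal B_x(M)=M_x-\sum_yu_{y\to x}$ is analytic on an open set.

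Let $\varsigma_x^2$ be the variance of a spin with log-odds $M_x$. Let $-\rho_e\in(-1,0]$ be the correlation coefficient of the two spins on $e$, under the edge weight and the cavity fields. Then $g_e'(v')=-\rho_e\varsigma_y/\varsigma_x$, and in particular $\rho_e^2=g_e'(v)g_e'(v')$.

In the rest of this section circuits are bipartite. Whenever we compare or differentiate, we reverse the signs of $M_x$, of $B_x$ and of the messages into $x$ at odd vertices $x$. Inverting the $2\times2$ Jacobian on each edge gives $D\mathcal B=\operatorname{diag}(\varsigma)^{-1}Q\operatorname{diag}(\varsigma)$, where $Q$ is the matrix of the quadratic form
$$Q(f)=\sum_xf_x^2+\sum_{e=xy}\frac{\rho_e^2(f_x^2+f_y^2)-2\rho_ef_xf_y}{1-\rho_e^2}.\tag{3.3}$$
This is the normalized Hessian of the Bethe free energy; compare [19]. On a tree rooted at $x$, with $w'$ denoting the parent of $w$,
$$Q(f)=f_x^2+\sum_{w\ne x}\frac{(f_w-\rho_{ww'}f_{w'})^2}{1-\rho_{ww'}^2}.\tag{3.4}$$

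**Lemma 3.4.** (a) *There are largest and smallest fixed points $M^\pm$, and they are nondecreasing in the fields.*

(b) *If $Q$ is positive definite at every fixed point, then the fixed point is unique.*

(c) *Suppose the circuit is connected and its strengths are positive. Then $Q\ge0$ at $M^+$. If $Q$ is singular there, fix any vertex $t$. For nearby fields and strengths, the fixed points near $M^+$ correspond, through $s=M_t-M_t^+$, to the small zeros of a function $\Xi(s)$. This function is analytic in $s$ and the parameters, and strictly decreasing in each field. Raising $B_t$ by $\beta$ replaces $\Xi$ by $\Xi-\beta$. At the original parameters,*
$$\Xi(s)=cs^p+O(s^{p+1}),\qquad c>0,\quad p\ge2.\tag{3.5}$$

*Proof.* (a) With our sign convention the recursion is increasing in the messages and the fields. It also preserves a compact box containing all fixed points.

(b) This is a case of the index formula of [19]. Bounded fields give bounded cavity fields, so $\mathcal B$ is proper. When all fields are very negative in the original signs, the recursion is a contraction and all $\rho_e$ are small. So $\mathcal B$ has degree one. Each fixed point with $Q>0$ contributes $+1$ to the degree.

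(c) By the Perron–Frobenius theorem, the lowest eigenvalue of $Q$ is simple, with an eigenvector $f>0$. If this eigenvalue were negative, a small step from $M^+$ in the direction $f/\varsigma$ would give a larger fixed point for smaller fields. This contradicts (a).

If the eigenvalue is zero, deleting the row and column $t$ leaves a positive definite matrix. Solve the equations at $x\ne t$ by the implicit function theorem, and set $\Xi=\mathcal B_t-B_t$. Pairing the linearized equations with the positive left null vector of $D\mathcal B$ shows that $\Xi'(0)=0$ and $\partial\Xi/\partial B_x<0$ for all $x$. The point with parameter $s$ is a fixed point for the field $B_t+\Xi(s)$. By (a), $\Xi(s)>0$ for small $s>0$, which gives (3.5). ∎

### 3.3. Construction of a critical circuit

Call a connected bipartite circuit *critical* if it has exactly one fixed point and $Q$ is singular there.

**Proposition 3.5.** *There is a realizable critical circuit with a vertex $t$ such that $b_t$ lies in the interior of $I$ and $t$ has fewer than $n_t$ weak edges.*

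*Proof.* Suppose not. We will show that positivity of $Q$ then survives the addition of edges, all the way from a forest to a graph where it fails. Put
$$j_0=\min\{j_I,\ \gamma/2,\ \theta\min\delta_\pm/\max\delta_\pm\},\qquad I_j=[u^-+2\gamma,\ u^+-2\gamma+j].$$

*Step 1: the graphs.* Take a connected bipartite $\Delta$-regular graph of large girth, and a maximal set of edges at mutual distance at least $r$. Replace each of these edges by two pendant edges, and call the new leaves *terminals*. In the resulting graph $H_{\max}$, every vertex is within distance $r+1$ of a terminal, and the proportion of terminals is $O(1/r)$. Let $H_{\min}$ be a spanning forest joining each vertex to a nearest terminal by a shortest path.

For $H_{\min}\subseteq H\subseteq H_{\max}$, regard the edges of $H$ as strong. For $0\le j\le j_0$, let $H[j]$ consist of two copies of $H$, with corresponding terminals joined by weak edges of strength $j$. This circuit is bipartite. Its *box* is the set of fields $B_x=B+n_xb_x$ with $b_x\in I_j$ at terminals and $b_x\in\overline U$ elsewhere. The box of $H$ is defined in the same way using $I_0$. Call $H$ or $H[j]$ *good* if $Q>0$ at every fixed point for all fields in its box.

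By (3.4), $H_{\min}$ is good. On $H_{\max}$, take $b\equiv u^*$. Then $u\equiv u^*$ is a fixed point with $\rho_e\equiv\kappa$, and
$$\frac{Q(\mathbf 1)}{|V|}=\frac{1-k\kappa}{1+\kappa}+O(1/r).$$
Fix $r$ so large that this is negative. Then $H_{\max}$ is not good.

For fields in these boxes, all strong messages at a fixed point lie in $\overline U$. To see this, let $[a^-,a^+]$ be the smallest interval containing them and $\overline U$. Each strong message is $F$ applied to an average of $k$ numbers in this interval; at a terminal we use $j\le\gamma/2$. Hence $a^+\le F(a^-)$ and $a^-\ge F(a^+)$, and Lemma 3.1 gives $a^\pm=u^\pm$. In particular, on strong edges $\rho_e$ stays in a compact subset of $(0,1)$. The constants below do not depend on $H$ or on the girth.

*Step 2: if $H$ is good, so is $H[j_0]$.* Otherwise, by compactness, there is a least $j_c\in(0,j_0]$ for which $H[j_c]$ is not good. For $j<j_c$ fixed points are unique, by Lemma 3.4(b).

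Fix a component of $H[j_c]$ and fields in its box. We claim that $M^+$ *persists*, meaning that all nearby parameters have a fixed point near $M^+$.

Suppose first that the fields are not at the top corner of the box. If $Q>0$ at $M^+$, or if $p$ in (3.5) is odd, persistence is clear. If $p$ were even, we could raise one field slightly within the box, after which $\Xi$ changes sign twice. Both sign changes would survive for some $j<j_c$ and fields in its box, contradicting uniqueness.

Suppose next that the fields are at or near the top corner. Consider the set where strong messages into even vertices are within $\delta_+$ of $u^+$, those into odd vertices are within $\delta_-$ of $u^-$, and weak messages lie in $[-j,0]$. By (3.1) and the choices of $\gamma$ and $j_0$, the recursion preserves this set. It contracts the supremum norm in which the three kinds of messages are divided by $\delta_+$, $\delta_-$ and $\min\delta_\pm$. So the set contains a unique fixed point, continuous in the parameters. The strong messages of $M^+$ dominate those of this fixed point and lie in $\overline U$. Hence $M^+$ belongs to the set, and the claim follows.

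Exchanging the parities shows that $M^-$ also persists. Uniqueness for $j<j_c$ now forces $M^+=M^-$. So every component of $H[j_c]$ has a unique fixed point for all fields in its box, and $Q\ge0$ there. Since $H[j_c]$ is not good, some component is critical for some fields. It is realizable, and any of its terminals can serve as $t$. This contradicts our supposition.

*Step 3: if $H$ is good, then $Q\ge c_1>0$ throughout its box.* Take a fixed point of $H$ and place it on both copies. At each terminal solve $u=g_{j_0}(M_t-u)$, and replace $b_t$ by $b_t-u/k\in I_{j_0}$. This gives a fixed point of $H[j_0]$ whose weak edges have $\rho_e$ bounded below. Evaluate its form on two copies of $f$. By Step 2, the form $Q$ of $H$ satisfies
$$Q(f)\ge\sum_{t}\frac{\rho_t}{1+\rho_t}f_t^2\ge c_0\sum_tf_t^2,$$
where $t$ runs over the terminals and $\rho_t$ refers to the weak edge at $t$.

Let $f\ge0$ be a lowest eigenvector of $Q$. Then $Qf\ge0$ coordinatewise, so $f_y\le Cf_x$ for neighbors $x,y$. Every vertex is within distance $r+1$ of a terminal, so $\|f\|^2\le C'\sum_tf_t^2$. This proves the assertion.

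*Step 4: if $H$ is good, so is $H+e$, for any further edge $e=xy$ of $H_{\max}$.* The messages across $e$ lie in $\overline U$. So a fixed point of $H+e$ is also a fixed point of $H$ for fields in the box of $H$. By Step 3, the form $Q'$ of $H+e$ satisfies
$$Q'(f)\ge c_1\|f\|^2-C(f_x^2+f_y^2).$$
Let the girth exceed $2n+2$. If $f$ is supported at distance less than $n$ from $e$, then (3.4) gives $Q'(f)\ge\max(f_x^2,f_y^2)$. Thus $Q'(f)\ge c_2\|f\|^2$ both for such $f$ and for $f$ vanishing on $e$.

We combine these bounds by IMS localization [6]. Put $\vartheta_w=\frac\pi2\min\{1,\operatorname{dist}(w,e)/n\}$. Then
$$Q'(f)=Q'(f\cos\vartheta)+Q'(f\sin\vartheta)+\sum_{w\ne w'}Q'_{ww'}f_wf_{w'}\bigl(1-\cos(\vartheta_w-\vartheta_{w'})\bigr)\ge(c_2-Cn^{-2})\|f\|^2.$$
This is positive definite if the girth was chosen large enough.

By induction $H_{\max}$ is good, contradicting Step 1. ∎

Fix a circuit $K$ and a vertex $t$ as in Proposition 3.5, and declare $t$ even. By uniqueness and compactness, all fixed points for nearby parameters are near $M^+$. Since fixed points exist for every value of $B_t$, the function $\Xi$ takes both signs. So the exponent $p$ in (3.5) is odd and at least $3$.

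## 4. From circuits to cells

Put $P(\xi)=\xi^p+\xi$ and $S=P^{-1}$. Let $\mathcal F$ be the set of finite sums
$$f(\xi)=b-C\xi+\sum_lw_lS(a_l\xi-b_l),\tag{4.1}$$
where $b,b_l\in\mathbb R$, the numbers $C\ge0$ and $a_l>0$ are dyadic rationals, and $w_l/a_l\in2^{\mathbb Z}$. The $C^r$ norm of a function is the largest supremum norm of its derivatives of order at most $r$.

### 4.1. Simulation of diagrams

**Definition 4.1.** A *cell type* consists of a function $f\in\mathcal F$ and finitely many *ports* with weights $w_i\in2^{\mathbb Z}$. A *diagram* is a countable connected family of cells whose ports are matched in pairs. Given error functions $e,e_i$ for each type, a *solution* assigns a state $\xi$ to each cell, and a sent value $y_i$ and a received value $z_i$ to each port. The value received at a port is the value sent by its partner, and in every cell
$$P(\xi)=f(\xi)-\sum_iw_iz_i+e(\xi,z),\qquad y_i=\xi+e_i(\xi,z).\tag{4.2}$$
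Masses $m_a>0$ on the cells are *consistent* if $m_aw_i=m_{a'}w_{i'}$ whenever port $i$ of $a$ is matched with port $i'$ of $a'$.

We describe trees by *classes* of vertices, specifying that each vertex of class $\alpha$ has $d_{\alpha\beta}$ neighbors of class $\beta$. If $d_{\alpha\beta}>0$ implies $d_{\beta\alpha}>0$, and the graph of classes is connected, these numbers determine a tree. Its automorphisms act transitively on the edges directed from class $\alpha$ to class $\beta$.

**Proposition 4.2.** *Fix finitely many cell types and $\delta>0$. One can choose error functions of $C^5$ norm at most $\delta$, and a finite list of classes with weights $\pi_\alpha>0$ for each type, so that the following holds. Every diagram $\mathcal D$ of these types defines a tree $T(\mathcal D)$ of maximum degree $\Delta$, whose classes are those of its cells, such that:*

(a) *if the masses $m_a$ are consistent, then $m_\alpha=m_a\pi_\alpha$ satisfies $m_\alpha d_{\alpha\beta}=m_\beta d_{\beta\alpha}$;*

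(b) *every automorphism-invariant solution of (1.3) on $T(\mathcal D)$ gives a bounded solution of (4.2), whose variables are continuous functions of finitely many messages.*

We will repeatedly use the following consequence of the contraction principle and implicit differentiation.

**(E)** Let $\mathcal N(s)$ be a fixed $C^5$ map from a compact box to $\mathbb R^m$. If $\mathcal E$ is small in $C^5$, then $X=\mathcal N(s)+\mathcal E(X,s)$ has a unique solution $X(s)$. Moreover $X-\mathcal N\to0$ in $C^5$ as $\mathcal E\to0$ in $C^5$.

*Proof of Proposition 4.2.* We first treat *units*. These are defined like cells, but with the first equation in (4.2) replaced by
$$\xi^p=b-\sum_iw_iz_i+e(\xi,z),\qquad b\in\mathbb R.\tag{4.3}$$
Fix finitely many unit types, and let $w_0$ be their smallest port weight.

*Step 1: the circuit of a unit.* Attach to $t\in K$, by a weak edge, a deep complete binary tree of weak edges whose leaves are at even distance from $t$. Give these edges a common small strength, and give the new vertices $b_x=u^*$. Adjust $b_t$, within the interior of $I$, to cancel the message from this tree. For each port $i$ reserve the $w_i/w_0$ leaves of a subtree, with different subtrees disjoint.

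Let $v^0$ be the value of $M$ at a leaf. Suppose the leaf fields change by $\tau=(\tau_l)$ and $M_t$ changes by $s$. Then the message into $t$ changes by $a_1\sum_l\tau_l+O(|\tau|^2)$, and $M$ at each leaf changes by $a_2s+O(s^2+|\tau|)$. Both changes are analytic in $(s,\tau)$. The constants $a_1,a_2$ are positive because the distance is even.

For small $\eta>0$ choose $j\asymp\eta^{p-1}$ with
$$-a_1a_2\,g_j'(v^0)=cw_0\eta^{p-1},$$
where $c$ is the constant in (3.5). Give each reserved leaf one more weak edge of strength $j$, called a *link*, and add $-g_j(v^0)$ to its field. Add $c\eta^pb$ to the field at $t$. Implement the result with errors at most $\eta^{p+1}$ in all parameters. We use identical gadgets at symmetric positions within a port, and one symmetric gadget for all links.

*Step 2: the tree.* Assign half of each link gadget to the unit at each end. Vertices at symmetric positions within a port form one class, and every other vertex of the unit forms a class by itself. Let $\pi_\alpha$ be the number of vertices of the unit in class $\alpha$. Within a unit, read off $d_{\alpha\beta}$ from the implemented graph. For matched ports, join the ends of the half-links with multiplicity one in both directions. This defines $T(\mathcal D)$. Part (a) holds because port $i$ has $w_i/w_0$ half-links.

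*Step 3: scaling.* An invariant fixed point is constant on each class of directed edges. It therefore gives a fixed point of each finite unit, with equal incoming messages on the links of each port. Put $\xi=s/\eta$, and write the messages leaving and entering port $i$ as
$$g_j(v^0)+a_2g_j'(v^0)\eta\,y_i\qquad\text{and}\qquad g_j(v^0)+a_2g_j'(v^0)\eta\,z_i.$$
Then $a_1\tau_l=-cw_0\eta^pz_i$ for the leaves $l$ of port $i$, up to the implementation error.

Link messages are $O(j)$, so $s=o(1)$ uniformly as $\eta\to0$, and Lemma 3.4(c) applies. Up to the implementation error it gives
$$\Xi(\eta\xi)=c\eta^pb+a_1\sum_l\tau_l+O(|\tau|^2).$$
Dividing by $c\eta^p$ yields (4.3). The cavity field entering a link is $v^0+a_2\eta\xi+O(\eta^2\xi^2+j)$, and $j=o(\eta)$. Hence $y_i=\xi+e_i(\xi,z)$. By analyticity, $e$ and $e_i$ tend to zero in $C^5$ on compact sets.

Let $Z$ be the supremum of $|z_i|$ over the diagram, which is finite because messages are bounded. The same expansions give $|\xi|^p\le C(1+Z)$ and $|y_i|\le C(1+|\xi|)$, with $C$ independent of $\eta$. Since $p>1$, all variables are bounded by a constant $R_0$ independent of $\eta$ and $\mathcal D$. Cutting off the errors outside this range proves the proposition for units.

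*Step 4: cells.* Matching two ports of weight $w$ in the same unit adds $2w\xi$ to the left side of (4.3), up to errors. So we can add any nonnegative dyadic multiple of $\xi$. To build a cell with function (4.1), take a central unit with bias $b$ and left side $P(\xi)+C\xi$. For each $l$ take an auxiliary unit with bias $b_l$ and left side $P(\xi_l)$. Join the two by identical parallel pairs of ports, of total weight $w_l$ at the center and $a_l$ at the auxiliary unit. Giving the latter relative mass $w_l/a_l$ preserves (a).

Without errors $\xi_l=-S(a_l\xi-b_l)$, and the central equation is (4.2). With errors, eliminate the internal variables by (E), and cut off again outside $[-R_0,R_0]$. The resulting errors tend to zero in $C^5$ as $\eta\to0$. ∎

### 4.2. Approximation

Let $C_0^4$ be the space of functions on $\mathbb R$ whose derivatives of order at most $4$ are continuous and vanish at infinity. The next proof uses the duality argument familiar from sigmoidal approximation [5].

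**Lemma 4.3.** *Let $\phi'\in C_0^4$ and $R,\varepsilon>0$. There is $f\in\mathcal F$ with $\|f-\phi\|_{C^5[-R,R]}\le\varepsilon$ and $f'\le\phi'+\varepsilon$ on all of $\mathbb R$.*

*Proof.* Let $\mathcal C$ be the set of $\phi'\in C_0^4$ for which the conclusion holds for all $R,\varepsilon$. The family $\mathcal F$ is closed under addition and under multiplication by powers of $2$, so $\mathcal C$ is a closed convex cone. It contains $S'(a\,\cdot-b)$ for dyadic $a>0$ and real $b$.

Let $0\le\omega\le m$ be continuous with compact support. For large $L$, the cone contains
$$\int(m\mathbf 1_{[-L,L]}-\omega)(b)\,S'(a\xi-b)\,db=m\,[S(a\xi+L)-S(a\xi-L)]-\int\omega(b)S'(a\xi-b)\,db.$$
The bracket is at most $2S(L)$, since $S'$ is even and decreasing on $[0,\infty)$. Its difference from $2S(L)$ tends to zero locally in $C^4$ as $L\to\infty$. The term $-C\xi$ in (4.1) lets us subtract $2mS(L)$ from the derivative with arbitrary accuracy. Therefore $-\int\omega(b)S'(a\,\cdot-b)\,db\in\mathcal C$. Letting $\omega$ approach a point mass shows that $\mathcal C$ contains the closed linear span of the functions $S'(a\,\cdot-b)$.

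A continuous functional $\Lambda$ on $C_0^4$ is a sum of derivatives of finite measures, so its Fourier transform is continuous. Suppose it annihilates this span. Then it annihilates all translates of $S''(a\,\cdot)$. The function $S''$ is odd, and it and its derivatives are integrable. Hence $\widehat\Lambda(x)\widehat{S''}(x/a)=0$ for all $x$. Since $\widehat{S''}$ is continuous, odd and not identically zero, and the values of $a$ are dense in $(0,\infty)$, we get $\Lambda=0$. By the Hahn–Banach theorem, $\mathcal C=C_0^4$. ∎

## 5. A tree without Bethe fixed points

### 5.1. Exact responses

Let $\mathcal Z$ be the set of $C^5$ functions $\zeta$ supported in $[-1,1]$ with $\|\zeta\|_{C^5}\le\delta_0$. We take $\delta_0\le1$ so small that each $S+\zeta$ is a diffeomorphism, and
$$(S+\zeta)^{-1}=P-\phi_\zeta,\qquad \operatorname{supp}\phi_\zeta\subseteq[-1,1],\qquad\|\phi_\zeta\|_{C^5}\le\tfrac18.$$
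Fix a smooth $\chi\ge0$, supported in $[-\frac34,\frac34]$, whose integer translates sum to one.

We choose three more constants in order. First comes a large power of two $A$, with which we set $N=A^2$ and $w=A^{-4}$. Next comes a small $\varepsilon\le\frac18$, and last a small $\delta\le\frac18$.

For integers $|n|\le N$ and $\zeta\in\mathcal Z$, put
$$G_{n,\zeta}(z)=(S+\zeta)(n-Az),\qquad G_\pm=G_{\pm A/2,\,0}.$$
For large $A$, these functions map $[-A,A]$ into $[-A+1,A-1]$.

By the Arzelà–Ascoli theorem there is a finite set $\mathcal Z^\circ\subset\mathcal Z$ such that each $\phi_\zeta$ is within $\varepsilon$ in $C^4$ of some $\phi_{\zeta^\circ}$, $\zeta^\circ\in\mathcal Z^\circ$. For $|n|\le N$, $\zeta^\circ\in\mathcal Z^\circ$ and $L\subseteq\{+,-\}$, define a cell type $(n,\zeta^\circ,L)$ with the following ports:

- a *top port* of weight $A$, which receives the *input* $z_*$ and sends the *output* $y_*$;
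- a *load port* of weight $A$ for each $c\in L$;
- a *corrector port* of weight $w$ for each integer $|i|\le N$.

Its function $f$ is obtained from Lemma 4.3, with $R=A+1$ and accuracy $\varepsilon$, applied to
$$f^*(\xi)=n+\phi_{\zeta^\circ}(\xi)+w\sum_{|i|\le N}S(i-A\xi)+A\sum_{c\in L}G_c(\xi).\tag{5.1}$$
We apply Proposition 4.2 to this finite list of types, with accuracy $\delta$.

**Lemma 5.1.** *In a bounded solution on a diagram of these types, all variables lie in $[-A,A]$.*

*Proof.* By (5.1), $f'\le\frac14$ and $|f(0)|\le3A^2$. The port weights of a cell sum to at most $4A$. So $X=\sup|\xi|$ satisfies $X^p\le3A^2+4A(X+1)+1$. As $p\ge3$, this gives $X\le A-1$ for large $A$. ∎

A *branch* is a diagram in which one top port is left unmatched. It has *response* $G$ if $y_*=G(z_*)$ at that port, for every solution with all variables in $[-A,A]$.

**Proposition 5.2.** *Let $|n|\le N$, $\zeta\in\mathcal Z$ and $L\subseteq\{+,-\}$. There is a cell of some type $(n,\zeta^\circ,L)$, with an infinite tree of load-free cells attached to each corrector port, which has the following property. Whenever branches with responses $G_c$ are attached to the load ports $c\in L$, the resulting branch has response exactly $G_{n,\zeta}$.*

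*Proof.* Choose $\zeta^\circ$ with $\|\phi_\zeta-\phi_{\zeta^\circ}\|_{C^4}\le\varepsilon$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $n,\zeta,L$.

*Step 1: removing the loads.* Substitute $z_c=G_c(y_c)$ and eliminate the load variables by (E). What remains is of the form (4.2), with $f$ replaced by $\tilde f=f-A\sum_cG_c$. After a cutoff outside $[-A,A]$, the errors are $o(1)$ in $C^5$. By (5.1), $\tilde f'\le\frac14$ everywhere. If $L$ is empty we leave the equations unchanged.

*Step 2: choosing the responses of the correctors.* Regard the input $z_*$ and the output $y=y_*$ as given. Introduce an unknown $\tau$ and require
$$z_i=S(i-Ay_i)+\tau\chi(i-Ay),\qquad|i|\le N.\tag{5.2}$$
In the first cell equation, replace $\sum_iz_i$ by $\sum_iS(i-Ay_i)+\tau$. This changes nothing when $|y|\le A$. Without errors, the solution of this system has $\xi=y_i=y$ and
$$w\tau=\tilde f(y)-P(y)-Az_*-w\sum_iS(i-Ay).$$
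By (E), the system with errors has a solution which differs from this one by $o(1)$ in $C^5$, on compact sets of $(z_*,y)$.

Now take $z_*=G_{n,\zeta}^{-1}(y)$, so that $Az_*=n+\phi_\zeta(y)-P(y)$. This function is bounded in $C^5[-A-1,A+1]$, uniformly in $\zeta$. In that norm we obtain
$$y_i(y)=y+o(1),\qquad\tau(y)=A^4r(y)+o(1),\qquad r=(f-f^*)+(\phi_{\zeta^\circ}-\phi_\zeta).$$
On the same interval, $\|r\|_{C^4}\le2\varepsilon$ and $\|r\|_{C^5}\le1$. Define $\zeta_i$ by
$$\zeta_i\bigl(i-Ay_i(y)\bigr)=\tau(y)\chi(i-Ay),$$
and by zero elsewhere.

In the variable $s=i-Ay$, the right side is $A^4r((i-s)/A)\chi(s)+o(1)$. The term in which five derivatives fall on $r$ gains a factor $A^{-5}$, and all other terms involve only $\|r\|_{C^4}$. So its $C^5$ norm is at most
$$A^{-1}+C_\chi A^4\varepsilon+o(1)\le\delta_0/2,$$
by the order in which the constants were chosen. The map $s\mapsto i-Ay_i$ is within $o(1)$ of the identity in $C^5[-1,1]$. Hence $\zeta_i\in\mathcal Z$, and (5.2) says that $z_i=G_{i,\zeta_i}(y_i)$.

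*Step 3: iteration.* At corrector port $i$, attach the top port of the cell which Step 2 provides for $(i,\zeta_i,\varnothing)$, and continue indefinitely. For each input $z_*\in[-A,A]$, Step 2 constructs a solution of the reduced equations on this tree of cells, one generation at a time. Its variables lie in $[-A,A]$, and its output is $G_{n,\zeta}(z_*)$.

*Step 4: uniqueness.* Compare two bounded solutions with the same input. Let $D_\ell$ be the largest difference between values sent by cells of generation $\ell$, and put $D_{-1}=0$. We have $(P-\tilde f)'\ge\frac34$ and $(2N+1)w\le3A^{-2}$. For small $\delta$, the errors are $A^{-2}$-Lipschitz in the supremum norm. Subtracting the cell equations therefore gives
$$D_\ell\le2A\,D_{\ell-1}+8A^{-2}D_{\ell+1}.$$
The finite number $D=\sup_\ell(4A)^{-\ell}D_\ell$ thus satisfies $D\le(\frac12+32/A)D$. So $D=0$, and every solution with variables in $[-A,A]$ has the output found in Step 3. ∎

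### 5.2. Construction of the tree

The final argument uses a gate with two outputs, at least one of which is always far from zero. This device is the *purify* gate of Deligkas, Fearnley, Hollender and Melissourgos [7]. We combine it with a classical parity obstruction to measurability, of the kind used in [13, 15].

*Proof of Theorem 1.4.* By Proposition 2.1, it remains to construct $\mu$ under (1.4).

Let $\mathbb P$ be the uniform product measure on sequences $\omega\in\{0,1\}^{\mathbb N}$. For each $\ell\ge0$ and each $\omega$, take a *main cell* $(\ell,\omega)$. Main cells of level $0$ have no loads. The cell $(\ell+1,\omega)$ has two:

- its $+$ load is the main cell $(\ell,0\omega)$;
- its $-$ load is an intermediate cell, whose only load is the main cell $(\ell,1\omega)$, attached at a $+$ port.

Equip these cells as in Proposition 5.2, with target response $G_+$ for main cells and $G_-$ for intermediate cells. Make the choices independently of $\omega$. By induction on $\ell$, the branch below each cell has its target response.

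Give the main cells of level $\ell$ the measure $2^{-\ell}\mathbb P$. Give each intermediate cell the mass of its parent, and each corrector $w/A$ times the mass of its parent. These masses are consistent, because prefixing a digit halves $\mathbb P$. Their total is finite, because $(2N+1)w/A<1$.

There are only finitely many cell types, so the induced measure $m$ on vertex classes is also finite. Sample a class $\alpha$ from $m$, normalized, and let $\mathcal D$ be the connected diagram containing it. Let $\mu$ be the law of $T(\mathcal D)$ rooted at a vertex of class $\alpha$. By Proposition 4.2(a), the measure $d_{\alpha\beta}\,m(d\alpha)$ on adjacent pairs of classes is symmetric. This gives (1.1), so $\mu\in\mathscr U_\Delta$.

Suppose that $h\in\mathcal H^\star_\mu$. Being a function of isomorphism classes, $h$ is invariant under automorphisms. By Proposition 4.2(b) and Lemma 5.1, it gives a solution with variables in $[-A,A]$ on almost every diagram. The output $X_\ell(\omega)$ of the main cell $(\ell,\omega)$ is a measurable function of $\omega$.

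Call a cell *decided* if its output has absolute value at least $1$. Recall that
$$G_\pm(z)=S\bigl(A(\pm\tfrac12-z)\bigr),\qquad S(A/4)\ge1,$$
and that the values sent by one cell differ by at most $2\delta\le\frac14$. Two facts follow.

1. If a cell is decided, then its loads are decided, and their outputs have the opposite sign.
2. At least one of the two loads of $(\ell+1,\omega)$ is decided. Otherwise this cell would send a value above $\frac14$ to one load and a value below $-\frac14$ to the other.

Hence at least one of $(\ell,0\omega)$ and $(\ell,1\omega)$ is decided, and both are when $(\ell+1,\omega)$ is. So $q_\ell=\mathbb P(|X_\ell|<1)$ satisfies $q_\ell\le q_{\ell+1}/2$. Since $q_\ell\le1$ for all $\ell$, every $q_\ell$ is zero.

The first fact now gives, almost surely,
$$\operatorname{sign}X_\ell(0\omega)=-\operatorname{sign}X_{\ell+1}(\omega),\qquad\operatorname{sign}X_\ell(1\omega)=\operatorname{sign}X_{\ell+1}(\omega).$$
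Thus changing any one digit of $\omega$ almost surely reverses $\operatorname{sign}X_0(\omega)$. The conditional expectation of $\operatorname{sign}X_0$ given any finite set of digits is therefore zero. By martingale convergence, $\operatorname{sign}X_0=0$ almost surely. This contradicts $q_0=0$, so $\mathcal H^\star_\mu=\varnothing$. ∎

*Proof of Theorems 1.2 and 1.3.* For the independent set model, $\det\psi=-1$ and $g(B)=-\log(1+\lambda)\ne0$. Also $\alpha_d>1$ exactly when $\lambda>\lambda_c(d)$, and $\lambda_c(d)$ decreases in $d$. So Theorem 1.4 gives Theorem 1.2.

For the Ising model, $\det\psi<0$ means $\beta<0$. In that case $g$ is odd and strictly decreasing, so $g(B)\ne0$ exactly when the field is nonzero. The solution of $v=B+(d-1)g(v)$ lies between $0$ and $B$, and tends to zero as $d\to\infty$. Hence $\alpha_d\sim d\,|\tanh\beta|\to\infty$, and Theorem 1.3 follows. ∎
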